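# Online Learning to Rank with Features and Unknown Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lattimore and Szepesvári proved a regret bound of $O(K\sqrt{dT\log(LT)})$ for ranking when click probabilities are the product of an examination probability and a linear attractiveness. We remove both the product form and the linearity. The click probability may be an unknown increasing function of a linear score, with bounded slope ratio, and this function may depend on the items ranked above. A polynomial-time algorithm attains their bound up to a factor polylogarithmic in $d$. It also attains $\tilde O(\sqrt{K(K+d)dT})$ with no dependence on the number of items. The second bound is optimal up to logarithms for large catalogues, and the exponents in the first are optimal for catalogues of polynomial size.

## 1 Introduction

A ranking system has a catalogue $\mathcal L$ of $L$ items, each described by $d$ features. In each of $T$ rounds it displays $K$ items and sees which are clicked. Li et al. (2019) showed that their algorithm RecurRank has regret $O(K\sqrt{dT\log(LT)})$ under weak assumptions on how users examine a list. Their theorem has two limitations.

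(a) The click probability must be exactly an examination probability times a linear function. This excludes logistic models and models with position-dependent false clicks. They leave even the generalised linear case open.

(b) The bound grows with the catalogue, and reaches $Kd\sqrt T$ when $L=2^d$.

We address both. The features will determine a score, and unknown *link functions* will turn scores into click probabilities.

**Contribution.** In this summary the slope ratio $\kappa$ of the links is a constant, and $\tilde O$ hides logarithms of $d,K,T$ but never of $L$.

- We give a click model that contains that of Li et al. and assumes neither factorisation, nor linear click probabilities, nor a known or smooth link.
- We give an algorithm, ShiftRank, with regret
$$\tilde O\Big(\min\Big\{K\sqrt{dT\log L},\ \sqrt{K(K+d)dT}\Big\}\Big).$$
For $L=2^d$ this is smaller than the RecurRank bound by a factor of $\sqrt{\min\{K,d\}}$, up to logarithms. For affine links we also recover the RecurRank bound with no extra logarithm.
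- We show that a nonlinear link forces regret $Kd^{1/2-\varepsilon}\sqrt T$, up to logarithms, for every $K$ and $\varepsilon>0$, with polynomially many items. Li et al. ask whether the right order is $K\sqrt{dT}$ or $\sqrt{KdT}$. In the larger model this determines the exponents.

| | Click probability | Regret |
|---|---|---|
| Lattimore et al. (2018) | general, no features | $O(\sqrt{K^3LT\log T})$ |
| Li et al. (2019) | examination × linear | $O(K\sqrt{dT\log(LT)})$ |
| Theorem 1(a) | unknown links | $K\sqrt{dT\log(LT)}\,\mathrm{polylog}(d)$ |
| Theorem 1(b) | unknown links | $\tilde O(\sqrt{K(K+d)dT})$ |
| Theorem 2(a) | nonlinear link, $L\le10K^2T$ | $\tilde\Omega(Kd^{1/2-\varepsilon}\sqrt T)$ |
| Theorem 2(b) | $L=K2^{d-2}$ | $\Omega(\sqrt{K(K+d)dT})$ |

**Related work.** General click models were introduced by Zoghi et al. (2017) and Lattimore et al. (2018). From them we take the shuffling of blocks and the comparison of items through click differences. From Li et al. (2019), the closest work, we take the examination assumptions and the use of a block's first position for experiments.

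Generalised linear bandits assume a known link (Filippi et al., 2010; Li, Lu and Zhou, 2017). Unknown links are studied by Kang et al. (2026), Dey et al. (2026) and Ma and Cai (2026). These works play one arm per round and make distributional assumptions on the features. Our features are arbitrary, and our subject is the effect of displaying $K$ items at once.

We adapt several known tools:

- Randomly shifted cuts of a layering come from graph decomposition (Klein et al., 1993).
- Appendix A combines regression on threshold indicators (K.-C. Li, 1991), randomised and adaptive multilevel estimation (Rhee and Glynn, 2015; Giles and Haji-Ali, 2019), precision sampling (Andoni et al., 2011) and boosting.
- Appendix B combines inference from nearly tied pairs, in the spirit of Kane et al. (2017), with the usual determinant argument for linear bandits.
- The lower bounds use moment matching (Lepski et al., 1999) and correlated noise (Cohen et al., 2017).

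## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_V^2=x^\top Vx$. The letter $C$ denotes a universal constant that may change between occurrences.

**Problem setup.** Each item $a\in\mathcal L\subset\mathbb R^d$ has a score $\alpha(a)=\langle a,\theta_*\rangle\in[0,1]$, where $\theta_*$ is unknown. In round $t$ the learner displays a list $A_t$ of $K$ distinct items and observes a vector of clicks. Given the past, the law of this vector depends only on $A_t$. Its coordinates may be arbitrarily dependent. Let $v(A,k)$ be the probability of a click at position $k$ of list $A$.

Let $A^*=(a_1^*,\dots,a_K^*)$ list the $K$ best items in decreasing order of score, and let $S_j^*=\{a_1^*,\dots,a_j^*\}$. The learner knows $T$ and a number $\kappa\ge1$.

**Assumption 1.** For every set $S$ of fewer than $K$ items there are an unknown link $g_S:[0,1]\to[0,1]$ and an unknown $\chi(S)\ge0$ such that
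$$v(A,k)=g_{A([k-1])}\big(\alpha(A(k))\big),\qquad \chi(S)\le\frac{g_S(y)-g_S(y')}{y-y'}\le\kappa\chi(S)\quad(y\ne y').$$

**Assumption 2.** $\chi(S')\le\chi(S)$ whenever $S\subseteq S'$.

**Assumption 3.** If $|S|=j$, then $\chi(S)\ge\chi(S^*_j)$ and $g_S\ge g_{S^*_j}$.

Put $\chi_k^*=\chi(S^*_{k-1})$, so that $1\ge\chi_1^*\ge\dots\ge\chi_K^*$. The model of Li et al. is the case $g_S(y)=\chi(S)y$, with $\kappa=1$.

**The learning objective.** As in their work, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big(v(A^*,k)-v(A_t,k)\big).$$
Assumptions 3 and 1 give
$$\sum_{k=1}^K\big(v(A^*,k)-v(A,k)\big)\le\kappa H(A),\qquad H(A):=\sum_{k=1}^K\chi_k^*\big(\alpha(a_k^*)-\alpha(A(k))\big)_+ .\tag{1}$$

**Experimental design.** Every finite $X\subset\mathbb R^d$ has a *volumetric spanner*: a subset $P$ of size $O(d)$ such that each $x\in X$ equals $\sum_{a\in P}\omega_aa$ for some $\omega$ with $\|\omega\|_2\le1$. One can be found in polynomial time (Hazan and Karnin, 2016).

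## 3 Algorithm

RecurRank cuts a block only at a detected gap, so a block can be much wider than the current accuracy. With unknown links, our cost of estimation grows with the ratio of these two quantities. ShiftRank therefore cuts even where there is no gap. Such a cut may separate two items in the wrong order. We place the cuts at random and periodically erase them, while keeping the order learned so far.

The algorithm maintains an ordering $\pi$ of all $L$ items and a partition of $[L]$ into intervals, called blocks. A block $I$ is *live* if it meets $[K]$. For a live block write
$$B=\pi(I),\quad S=\pi([\min I-1]),\quad m=|I\cap[K]|,\quad w=\sum_{k\in I\cap[K]}\chi_k^*,\quad D=\max_B\alpha-\min_B\alpha .$$
Only the last live block can have $|B|>m$.

**Definition 1.** A *comparator* receives a live block and numbers $\eta,\epsilon\in(0,1]$. For at most $\Lambda\eta^{-c_0}\epsilon^{-2}$ rounds it fills the block's displayed positions with items of $B$. It then returns a relation $\succ$ on $B$, read "beats". Whenever this budget is at most $T$, with probability at least $1-(KT)^{-2}$ the relation is

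- *sound*: $a\succ b$ implies $\alpha(a)>\alpha(b)$; and
- *complete*: $\alpha(a)-\alpha(b)>\Delta:=\eta(D+\gamma\epsilon/w)$ implies $a\succ b$.

Here $c_0\ge1$ is universal and $\Lambda\ge1$ is known. The weight $\gamma$ depends on the block, and the weights of the live blocks sum to at most a fixed $\Gamma\ge K$. If $w=0$, then $\Delta=\infty$.

Comparators on different blocks can run simultaneously, because none changes the set $S$ of another.

**Algorithm 1 (ShiftRank).** Start with any $\pi$. In epoch $i=1,2,\dots$, reset the partition to the single block $[L]$ and run phases $\ell=1,\dots,i$. In phase $\ell$ set
$$r=8(i-\ell+1)^2,\qquad \eta=1/(12r),\qquad\epsilon=2^{-\ell},$$
and do the following on all live blocks in parallel.

1. Run the comparator, padding its duration to $\lceil\Lambda\eta^{-c_0}\epsilon^{-2}\rceil$ rounds.
2. While some item beats an earlier item of the block, exchange the two in $\pi$. Make at most $L^2$ exchanges.
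3. Cut the block at every boundary where all its earlier items beat all its later items. Call the parts *pieces*.
4. Number the places of each piece from $1$, and set $p_0=0$, $p_1=1$. Until the piece is exhausted, let $p_{j+1}$ be the last place whose item is not beaten by all of the first $p_j$ items. Layer $j$ consists of the places in $(p_{j-1},p_j]$.
5. Draw $\xi$ uniformly from $[r]$, and cut after every layer $j\equiv\xi\pmod r$.

Step 3 ensures that $p_{j+1}>p_j$. For a sound relation each exchange reduces the number of score inversions, so Step 2 ends with no exchange available.

**Running time.** The comparators below use only linear algebra, linear programming and volumetric spanners. The running time is polynomial in $L,d,T$ and $\kappa$.

## 4 Regret Analysis

**Theorem 1.** *There is a universal constant $C$ such that, under Assumptions 1–3, each of the following bounds is attained by ShiftRank with a suitable comparator.*

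*(a)* $R_T\le(2\kappa\log(2d))^C\,K\sqrt{dT\log(2LT)}$.

*(b)* $R_T\le(2\kappa\log(2dKT))^C\sqrt{K(K+d)dT}$.

*(c) If $\kappa=1$, then* $R_T\le CK\sqrt{dT\log(2LT)}$.

All quantities in the bounds are known, so the learner can choose the smallest. Part (c) contains the main theorem of Li et al. The comparators are supplied by two lemmas, proved in Appendices A and B.

**Lemma 1.** *There is a comparator with $\Gamma=K$ and $\Lambda=(2\kappa\log(2d))^Cd\log(2LT)$. If $\kappa=1$, one can take $\Lambda=Cd\log(2LT)$.*

**Lemma 2.** *There is a comparator with $\Gamma=2\sqrt{K(K+d)}$ and $\Lambda=(2\kappa\log(2dKT))^Cd$.*

*Proof of Theorem 1.* It suffices to show that $R_T\le C\kappa\Gamma\sqrt{\Lambda T}$.

At most $KT$ comparator calls finish, so the probability that any fails is at most $1/(KT)$. This event contributes at most $1$ to the regret. Since $H\ge0$, it remains by (1) to bound $\kappa\,\mathbb E\sum_tH(A_t)$ in the run where each incorrect output is replaced by the true score order.

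*Blocks become narrow.* After Step 2, completeness shows that no item's score exceeds that of an earlier item of its block by more than $\Delta$. Within a piece, let $\mu_j$ be the least score in the first $p_j$ places. The item at place $p_{j+1}$ is unbeaten by one of these items, so its score is at least $\mu_j-\Delta$. Hence $\mu_{j+1}\ge\mu_j-2\Delta$.

Scores after layer $j$ are at most $\mu_j+\Delta$, and all scores in the piece are at most $\mu_1+\Delta$. Every new block therefore has diameter at most $(2r+1)\Delta\le3r\Delta$.

Let $\Phi_\ell$ be the sum of $wD$ over the live blocks after phase $\ell$ of the current epoch. Then $\Phi_0\le\Gamma$ and $\Phi_\ell\le(\Phi_{\ell-1}+\Gamma2^{-\ell})/4$. By induction,
$$\Phi_\ell\le\Gamma2^{-\ell}.\tag{2}$$

*Cuts are rarely harmful.* Fix $y\in[0,1]$. Call an item *high* if its score exceeds $y$ and *low* otherwise, and let $n_y$ be the number of high items. Then
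$$H(\pi)=\int_0^1H_y(\pi)\,dy,\qquad H_y(\pi)=\sum_{k\le\min\{K,n_y\}}\chi_k^*\,\mathbf 1\{\pi(k)\text{ is low}\}.$$
The weights are nonincreasing in $k$, so no exchange increases $H_y(\pi)$.

Call a cut *bad* if a low item precedes it and a high item follows it. Exchanges within blocks do not affect this property. While no cut is bad, at most one block contains both kinds of item, and only a cut inside that block can be bad. By soundness, the cuts of Step 3 are not bad.

Suppose a mixed piece remains, and let $j$ be its first layer containing a low item. That item beats everything in layers $j+2,j+3,\dots$, so those layers are low. Only the cut after layer $j$ can be bad, and it is made with probability $1/r$. Given the history before an epoch, the probability of a bad cut during it is thus at most $\sum_{n\ge1}1/(8n^2)<1/4$.

*The order improves.* Let $\pi_i$ be the order after epoch $i$. Suppose this epoch made no bad cut and a low item occupies a position $k\le n_y$. Its block must be mixed, since otherwise all high items would precede that block. In all cases, therefore,
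$$H_y(\pi_i)\le H_y(\pi_{i-1})\,\mathbf 1\{\text{some cut is bad}\}+\sum_{\text{live blocks}}w\,\mathbf 1\{\min_B\alpha\le y<\max_B\alpha\}.$$
Taking expectations, integrating over $y$ and using (2) gives
$$\mathbb EH(\pi_i)\le\tfrac14\mathbb EH(\pi_{i-1})+\Gamma2^{-i}.$$
Since $H(\pi_0)\le\Gamma$, we obtain $\mathbb EH(\pi_i)\le2\Gamma2^{-i}$.

*Summation.* In phase $\ell$ of epoch $i$, each position displays an item of its own block. Hence
$$\mathbb EH(A_t)\le\mathbb EH(\pi_{i-1})+\mathbb E\Phi_{\ell-1}\le6\Gamma2^{-\ell}.$$
Epoch $i$ therefore contributes at most
$$C\kappa\Gamma\Lambda\sum_{\ell\le i}(i-\ell+1)^{2c_0}2^\ell\le C\kappa\Gamma\Lambda2^i,$$
and it lasts at least $\Lambda4^i$ rounds. If round $T$ falls in epoch $i\ge2$, then $\Lambda4^{i-1}\le T$, and summing over epochs gives the claim. Otherwise $T\le C\Lambda$, and $R_T\le KT\le C\Gamma\sqrt{\Lambda T}$. ∎

## 5 Discussion

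**Assumptions.** The model covers the following cases, none of which is covered by Li et al.

- Their examination functions, with attractiveness $g(\langle a,\theta_*\rangle)$ for an unknown increasing $g$ of slope ratio at most $\kappa$.
- Affine click models $v(A,k)=\chi_k\alpha(A(k))+b_k$ with nonincreasing $\chi_k$. Here $\kappa=1$.
- Logistic models $v(A,k)=\varsigma(\beta\alpha(A(k))+b_k)$, where $\varsigma$ is the sigmoid, $\beta>0$ and $0\ge b_1\ge b_2\ge\cdots$. Take $\chi_k=\beta e^{-\beta}\varsigma'(b_k)$ and $\kappa=e^{2\beta}$.

Only the ratio of slopes is bounded, so positions may be examined arbitrarily rarely. As in the original model, the assumptions do not force the sorted list $A^*$ to maximise the number of clicks.

**Lower bounds.** The next theorem is proved in Appendix C. Its instances use a single link, which may be revealed to the learner.

**Theorem 2.** *Let $K\ge1$ and $d\ge3$.*

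*(a) For each integer $\nu\ge2$ there is $c_\nu>0$ with the following property. If $T\ge d$, there is a catalogue with $L\le10K^2T$ on which every learner has, for some instance with $\kappa=2$,*
$$R_T\ge c_\nu\,\frac{Kd^{\frac12-\frac1{2\nu}}\sqrt T}{\log^{2\nu+1}(2KT)}.$$

*(b) If $T\ge(d-2)^2$, there is a catalogue with $L=K2^{d-2}$ on which every learner has $R_T\ge C^{-1}\sqrt{K(K+d)dT}$ for some instance with $\kappa=1$.*

Part (b) is a standard hypercube argument. Part (a) uses the link to cancel exactly the information that the other items' features would carry about the best item.

**Open questions.** We have not optimised the powers of $\kappa$ or of the logarithms. Theorem 2(a) loses an arbitrarily small power of $d$, and it does not apply to linear links. When $K$ and $\log L$ are both large but much smaller than $d$, our upper and lower bounds do not meet.

## A Proof of Lemma 1

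Take $\gamma=m$. Moving $a$ to the front of the block yields a fresh Bernoulli sample with mean $f(a)=g_S(\alpha(a))$. Assumptions 2 and 3 give $\chi(S)\ge w/m$.

If $\kappa=1$, then $f$ is a linear function of $(a,1)$. Sample each member of a volumetric spanner of these vectors $C\log(2LT)/(\eta\epsilon)^2$ times. By Hoeffding's inequality, the resulting linear estimates are all within $\eta\epsilon/4$ of $f$ with the required probability. Declare $a\succ b$ when the estimate of $a$ exceeds that of $b$ by more than $\eta\epsilon/2$. This is sound and complete.

For general $\kappa$, suppose first that $f(B)$ lies in a known interval $[f_0,f_0+R]$ with $R\le1$. Put
$$F=(f-f_0)/R,\qquad u(a)=\kappa\chi(S)\langle a,\theta_*\rangle/R.$$
By Assumption 1 and linear interpolation, $u=\psi\circ F$ on $B$ for some $\psi:[0,1]\to\mathbb R$ with slopes in $[1,\kappa]$.

**Lemma 3.** *Given $\rho\in(0,1]$ and a distribution $p$ with full support on $B$, there is a procedure that uses at most $(2\kappa\log(2d)/\rho)^Cd/R^2$ rounds and, for each item, either abstains or estimates $F$. For each item, the probability of an estimate with error above $\rho$ is at most $0.03$. The expected $p$-mass of abstentions is at most $0.52$.*

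*Proof.* For a large universal constant $C_1$, set
$$h=\Big\lceil C_1\log\frac{2d\kappa}\rho\Big\rceil,\quad\tau=\frac\rho{4\kappa h},\quad\frac1\sigma=\Big\lceil\frac{C_1}{\tau^2}\Big\rceil,\quad J=\Big\lceil\log_2\frac d\sigma\Big\rceil,\quad n=\frac{dh^2}\sigma .$$
Then $J+1\le h$, $2^{-J}\le\sigma$ and $\sqrt{8d}\le2^J\tau$.

A *measurement* of $F(a)$ at accuracy $s\le1$ uses the average of $\lceil Ch/(Rs)^2\rceil$ samples, and we say that it costs $s^{-2}$. The total cost below is at most $Cdh^4/\sigma^4$, which gives the stated number of rounds.

By Hoeffding's inequality and a union bound, all measurements meet their accuracy with probability at least $0.99$. At a price of $0.01$ in probability, we analyse measurements clipped to $[F(a)-s,F(a)+s]$. These are independent, and their laws depend only on $(a,s)$.

*Step 1: a tentative estimate.* Draw $\lceil Cdh/\sigma^2\rceil$ items from $p$ and measure each at accuracy $\sigma$. For each level $y\in\{\sigma,2\sigma,\dots,1\}$, find a halfspace $U_y$ containing the sampled items measured above $y+\sigma$ and none measured below $y-\sigma$. One exists because $\{F>y\}$ is cut out by a halfspace. (If unclipped measurements make this infeasible, abstain everywhere.) Put
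$$\tilde F(a)=\sigma\,\#\{y:a\in U_y\},$$
and call the level sets of $\tilde F$ *cells*.

We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a family of VC dimension $v$, a sample of size $C\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\delta))$ meets every member of mass above $\varepsilon$, with probability at least $1-\delta$.

The set $(U_y\triangle\{F>y\})\cap\{|F-y|>2\sigma\}$ misses the sample and belongs to a family of VC dimension at most $d+1$. With probability at least $0.99$, it therefore has mass at most $\sigma^2$ for every level $y$. Condition on this event.

Let $e(a)$ count the levels whose error set contains $a$. At most five levels lie within $2\sigma$ of $F(a)$, so $|F-\tilde F|\le6\sigma+\sigma e$. Since $\mathbb E_pe\le\sigma$,
$$\mathbb E_p|F-\tilde F|\le7\sigma,\qquad\mathbb E_p\big[|F-\tilde F|\,\big|\,\text{cell}\big]\le22\sigma\ \text{ for cells of mass at least }\sigma/16.\tag{3}$$
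Abstain on the lighter cells, whose total mass is at most $1/8$.

Let $z_a$ be $a$ minus the $p$-mean of its cell. Put $Q=\mathbb E_pz_az_a^\top$ and $\phi(b,a)=z_b^\top Q^\dagger z_a$, where $Q^\dagger$ is the pseudoinverse. The kernel $\phi$ defines an orthogonal projection on $L_2(p)$ that annihilates functions constant on cells. Moreover,
$$\mathbb E_a\phi(b,a)u(a)=u(z_b),\qquad\mathbb E_a\phi(b,a)^2=\phi(b,b),\qquad\mathbb E_b\phi(b,b)\le d.$$
Abstain when $\phi(b,b)>8d$, which loses mass at most $1/8$. From now on $b$ denotes a remaining item.

*Step 2: a cheap threshold estimate.* Given $a$ and $y\in[0,1]$, draw $G\in\{0,\dots,J\}$ with $\mathbb P(G\ge j)=2^{-j}$. For $j=0,1,\dots$, take a measurement $\hat F_j$ of $F(a)$ at accuracy $2^{-j}$, and let $I_j=\mathbf 1\{\hat F_j>y\}$. Stop when $j=G$ or $|\hat F_j-y|>2^{1-j}$. In the second case all later indicators would equal $I_j$. We can therefore compute
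$$Y(a,y)=I_0+\sum_{j=1}^G2^j(I_j-I_{j-1}).$$
Its mean $\bar I(a,y)=\mathbb EI_J$ lies in $[0,1]$, and equals $\mathbf 1\{F(a)>y\}$ when $|F(a)-y|>2^{-J}$.

Now let $y$ be uniform on $[0,1]$. A nonzero $j$th term requires $G\ge j$ and $|F(a)-y|\le2^{1-j}$, an event of probability at most $4^{1-j}$. If it is the last nonzero term, then $|Y|\le2^{j+1}$. Hence $\mathbb EY^2\le16h$ for every $a$.

Similarly, measurement $j\ge1$ requires $G\ge j$ and $|F(a)-y|\le6\cdot2^{-j}$. The expected cost of $Y$ is therefore at most $12h$.

*Step 3: verification.* Define $W(b,y)=\mathbb E_a\phi(b,a)\bar I(a,y)$, so that $|W|\le\sqrt{8d}\le2^J\tau$. The identity
$$u(a)=\psi(0)+\int_0^1\psi'(y)\mathbf 1\{F(a)>y\}\,dy$$
gives
$$|u(z_b)|\le\kappa\,\mathbb E_y|W(b,y)|+2\kappa2^{-J}\sqrt{8d}\le\kappa\,\mathbb E_y|W(b,y)|+2\kappa\tau.\tag{4}$$

For each $t\in\{1,2,4,\dots,2^{J-1}\}$ run $5t$ independent trials. A trial draws one uniform $y$ and $\lceil n/t\rceil$ items $a\sim p$, and lets $\hat W(b)$ be the average of $\phi(b,a)Y(a,y)$. Given $y$, this is unbiased for $W(b,y)$. Averaging also over $y$,
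$$\mathbb E\big(\hat W(b)-W(b,y)\big)^2\le8d\cdot16h\cdot t/n=128\sigma t/h.\tag{5}$$
Abstain on $b$ if any trial has $|\hat W(b)|>t\tau/2$. Otherwise output $\tilde F(b)$.

The expected cost of the trials is at most $120nh^2$. If their cost would exceed $960nh^2$, stop and abstain everywhere. This has probability at most $1/8$ and creates no wrong answer, so we analyse the trials without this cap.

*Wrong answers.* Suppose $\mathbb P_y(|W(b,y)|>t\tau)\ge2/t$ for some $t$. By (5) and Chebyshev's inequality, each trial at this $t$ rejects $b$ with probability at least $1/t$. Thus $b$ survives with probability at most $e^{-5}<0.01$.

If there is no such $t$, then
$$\mathbb E_y|W(b,y)|\le\tau+\sum_tt\tau\cdot\frac2t=(2J+1)\tau,$$
and (4) gives $|u(z_b)|\le3\kappa h\tau$. Using (3) and the slopes of $\psi$,
$$|F(b)-\tilde F(b)|\le|u(b)-\psi(\tilde F(b))|\le|u(z_b)|+22\kappa\sigma\le\rho .$$
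Including the two earlier exceptional events, the error probability is at most $0.03$.

*Abstentions.* The function $\mathbf 1\{\tilde F>y\}$ is constant on cells, and projections are contractions. Hence
$$\mathbb E_{b,y}W^2\le\mathbb E_{a,y}\big(\bar I(a,y)-\mathbf 1\{\tilde F(a)>y\}\big)^2\le7\sigma+2^{1-J}\le9\sigma .$$
By (5) and Markov's inequality, the expected mass rejected by the trials is at most
$$\sum_t5t\cdot\frac{4(9\sigma+128\sigma t/h)}{t^2\tau^2}\le\frac{2920\,\sigma}{\tau^2}\le\frac18 .$$
The total is at most $4/8+0.02$. ∎

*Estimating every item.* Run Lemma 3 $M=\lceil C\log(2LT)\rceil$ times, with $p(b)$ proportional to $2^{-N_b}$, where $N_b$ is the number of answers so far for $b$. Each run multiplies $\sum_b2^{-N_b}$ by at most $0.76$ in conditional expectation. So some item receives at most $M/4$ answers with probability at most
$$L(0.76\cdot2^{1/4})^M\le L(0.91)^M.$$
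By Azuma's inequality, some item receives at least $M/8$ wrong answers with probability at most $Le^{-M/C}$. With probability at least $1-(KT)^{-3}$, the median answers $\hat F$ are therefore all within $\rho$ of $F$.

*Finding the interval.* Take $\rho=\eta/(32\kappa)$ and start from $[0,1]$. If $R>\epsilon$ and the range of $\hat F$ is at most $1/4$, then $f(B)$ lies in a known interval of length $R/2$, and we repeat with that interval. Otherwise stop, and declare $a\succ b$ when $\hat F(a)-\hat F(b)>2\rho$.

This relation is sound, and it contains every pair with $\chi(S)(\alpha(a)-\alpha(b))>4\rho R$. On stopping, either $R\le\epsilon$ or $R/8\le\kappa\chi(S)D$. Thus $4\rho R\le\eta(\chi(S)D+\epsilon)$, which gives completeness. The numbers of rounds form a geometric series with final $R>\epsilon/2$. A union bound over at most $T$ repetitions finishes the proof. ∎

## B Proof of Lemma 2

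Take $\gamma=m$ if $|B|=m$, and $\gamma=\sqrt{m(m+d)}$ otherwise. These weights sum to at most $2\sqrt{K(K+d)}$. Put
$$\lambda=12\kappa,\qquad\iota=C\log(2dKT),\qquad\bar D=D+\gamma\epsilon/w.$$
When $w=0$, bounds involving $\bar D$ are vacuous. They are not used for soundness or for the number of rounds.

**Lemma 4.** *Let $X\subseteq B$, $N=\max\{|X|,m\}$ and $q\ge1$. In $\lceil48^2mN\iota q^2/(\gamma\epsilon)^2\rceil$ rounds one can compute antisymmetric estimates $\hat\mu$ such that, with probability at least $1-2N^2e^{-\iota}$,*
$$\big|\hat\mu(a,b)-c_{ab}(\alpha(a)-\alpha(b))\big|\le e_q:=\frac{\gamma\epsilon}{12q}\qquad(a,b\in X).$$
*Here all $c_{ab}$ lie in $[c,\lambda c]$ for an unknown $c\ge w/12$ that depends on $X$. In particular, $e_q/c\le\bar D/q$.*

*Proof.* Pad $X$ to size $N$; we may assume $N\ge2$. In each round order $X$ uniformly at random and display its first $m$ items. Let $m'=\lceil m/2\rceil$.

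Find the first place holding $a$ or $b$. If it is among the first $m'$, let $Y_{ab}$ be its click, with sign $+$ for $a$ and $-$ for $b$. Otherwise let $Y_{ab}=0$.

Let $S_j$ be $S$ together with the first $j-1$ items. Define $S_j'$ in the same way after deleting $a$ and $b$ from the order. By Assumption 1, $N\,\mathbb EY_{ab}=c_{ab}(\alpha(a)-\alpha(b))$ with $c_{ab}\in[w_{ab},\kappa w_{ab}]$, where
$$w_{ab}=\sum_{j\le m'}\frac N{N-j+1}\mathbb E\big[\mathbf 1\{a,b\notin S_j\}\chi(S_j)\big]=\sum_{j\le m'}\frac{N-j}{N-1}\,\mathbb E\chi(S_j').$$
Put $w_0=\sum_{j\le m'}\mathbb E\chi(S_j)$, which is at least $w/2$. The first expression gives $w_{ab}\le2w_0$. Since $S_1'=S$ and $S_j'\subseteq S_{j+2}$, Assumption 2 and the second expression give
$$w_0\le3\sum_{j\le m'}\mathbb E\chi(S_j')\le6w_{ab}.$$
So we may take $c=w_0/6$.

The variable $NY_{ab}$ has magnitude at most $N$, second moment at most $2mN$, and mean in $[-m,m]$. Its conditional law is the same in every round. Let $\hat\mu(a,b)$ be its average over the $n$ rounds, clipped to $[-m,m]$. The error is at most $4\sqrt{mN\iota/n}\le e_q$. This follows from Bernstein's inequality if $N\iota/n\le m$, and from the clipping otherwise. ∎

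We call this *comparing $X$ at precision $q$*, and assume below that all comparisons succeed. If $|B|=m$, compare $B$ at precision $q=2/\eta$ and declare $a\succ b$ when $\hat\mu(a,b)>e_q$. This is sound and complete, and takes $O(\iota/(\eta\epsilon)^2)$ rounds. From now on let $|B|>m$ and $\beta=25\lambda^3/\eta$.

*Clustering.* For an integer $q$, compare $X$ at precision $q$ and choose $\min\{q,|X|\}$ centres by farthest-first traversal for $|\hat\mu|$. Assign each centre to itself and each other item $a$ to its nearest centre $\bar a$.

If a non-centre is at distance $t$ from its centre, then it and the $q$ centres are pairwise at distance at least $t$. Two of these $q+1$ items have scores within $D/q$. Thus $t\le\lambda cD/q+e_q$, and
$$|\alpha(a)-\alpha(\bar a)|\le2\lambda\bar D/q.\tag{6}$$

*Stage 1: reduce the number of uncertain directions.* Fix $b_0\in B$, and let $P\subseteq B$ index a volumetric spanner of $B-b_0$. Each $b\in B$ has a known vector $\omega(b)$ in the unit ball of $\mathbb R^P$ with
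$$\alpha(b)-\alpha(b_0)=\langle\vartheta,\omega(b)\rangle,\qquad\vartheta_a=\alpha(a)-\alpha(b_0).$$
Cluster $P$ with $q=\lceil\beta\sqrt{|P|}\rceil$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on clusters. It has rank at most $q$. Set $V=V_0=(I-\Pi)+q^{-2}\Pi$.

*Stage 2: treat those directions sequentially.* Let $s_0=\lceil Cq\log(2q)\rceil$ and $q'=\lceil\beta\sqrt{s_0}\rceil$. Greedily build a maximal set of items whose vectors $\omega$ are pairwise more than $3$ apart in $\|\cdot\|_{V^{-1}}$.

If this set has more than $q'$ items, cluster $q'+1$ of them with $q'$ centres. This produces a pair $a\ne\bar a$. Add $zz^\top$ to $V$, where $z=\omega(a)-\omega(\bar a)$, and repeat.

Each repetition multiplies $\det V$ by more than $10$. After $s$ repetitions, let $G_1$ and $G_2$ be the Gram matrices of the vectors $(I-\Pi)z$ and $\Pi z$. Since $\|z\|_2\le2$ and $G_2$ has rank at most $q$,
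$$10^s\le\frac{\det V}{\det V_0}=\det(I+G_1+q^2G_2)\le\det(I+G_1)\det(I+q^2G_2)\le5^s(1+4sq^2)^q .$$
Hence $s\le s_0$. At termination we have a set $\mathcal N$ of at most $q'$ items, and each $b\in B$ has a representative $b^\circ\in\mathcal N$ with $\|\omega(b)-\omega(b^\circ)\|_{V^{-1}}\le3$.

Form a weighted list $Z$ of pairs. It contains the pairs $(a,\bar a)$ from both stages with weight $1$, and the pairs $(a,b_0)$ for $a\in P$ with weight $q^{-2}$. Let $\Sigma^2$ be the weighted sum of their squared score differences.

The vector $(\vartheta_{\bar a})_{a\in P}$ is constant on clusters, so $\|\vartheta\|_V\le\Sigma$. Cauchy–Schwarz and (6) now give
$$|\alpha(b)-\alpha(b^\circ)|\le3\Sigma,\qquad\Sigma\le3\lambda\bar D/\beta.\tag{7}$$

*Stage 3: calibrate.* The scale $c$ may differ between comparisons. We therefore compare $\mathcal N$ and all items appearing in $Z$ together, at precision $q+q'$. Let $c$ and $e=e_{q+q'}$ refer to this last comparison.

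Let $\zeta^2$ be the weighted sum over $Z$ of $(|\hat\mu|+e)^2$, which the learner can compute. Then
$$c\Sigma\le\zeta\le\lambda c\Sigma+2e\sqrt{2|P|+s_0}\le4\lambda^2c\bar D/\beta .$$
Declare $a\succ b$ when $\hat\mu(a^\circ,b^\circ)>e+6\lambda\zeta$.

Such a declaration implies $\alpha(a^\circ)-\alpha(b^\circ)>6\Sigma$, so it is sound by (7). It is made whenever
$$\alpha(a)-\alpha(b)>6\Sigma+(2e+6\lambda\zeta)/c.$$
The right side is at most $25\lambda^3\bar D/\beta=\eta\bar D$, which proves completeness.

*Cost.* Every comparison has $N\le(\beta\iota)^C(m+d)$, so one at precision $t$ takes at most $(\beta\iota)^Ct^2/\epsilon^2$ rounds. The squared precisions sum to at most
$$q^2+s_0q'^2+(q+q')^2\le(\beta\iota)^Cd,$$
which gives the stated $\Lambda$. When the budget is at most $T$, there are at most $T$ comparisons, each with $N\le(2dKT)^C$. A union bound gives failure probability at most $(KT)^{-2}$. ∎

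## C Proof of Theorem 2

In both parts every item has $K$ copies, distinguished by one coordinate on which $\theta_*$ vanishes. All sets $S$ share one link, so Assumptions 2 and 3 hold. The best list consists of the copies of the best item.

**Part (b).** Let $n=d-2$. Items are vectors $a\in\{\pm1\}^n$ with a constant coordinate appended. The link is the identity, and
$$\alpha(a)=\tfrac12+\epsilon\langle s,a\rangle/n$$
for an unknown $s\in\{\pm1\}^n$, with $\epsilon\le1/4$.

Each wrong sign of a displayed item costs $2\epsilon/n$. Suppose that flipping one sign of $s$ changes the law of the history by relative entropy at most $1/2$. Pinsker's inequality and averaging over $s$ then give $R_T\ge\epsilon KT/2$ for some $s$. We apply this to two click distributions.

- With independent clicks, the relative entropy is at most $22KT\epsilon^2/n^2$. Take $\epsilon=n/(7\sqrt{KT})$.
- Alternatively, in each round draw a uniform $i\in[n]$ and a sign $\xi$ with mean $2\epsilon s_i$, and click the items with $a_i=\xi$. Even if $(i,\xi)$ is revealed, the relative entropy is at most $22T\epsilon^2/n$. Take $\epsilon=\sqrt{n/T}/7$.

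The larger of the two resulting bounds proves (b).

**Part (a).** Set
$$p=\Big\lfloor\Big(\frac d{\nu+2}\Big)^{1/(2\nu)}\Big\rfloor,\qquad N=10KT,\qquad r=\lceil\log_2(10d)\rceil .$$
Choose an integer $q=O_\nu(\log(2KT))$ with $q!>\nu N^2$, and put $Q=q^\nu$ and $U=(r+1)Q$.

If $p^{\nu-1}<12\nu UQ$, the claimed bound is at most a small multiple of $K\sqrt T$ when $c_\nu$ is small. It then follows from (b) in dimension $3$. So assume $p^{\nu-1}\ge12\nu UQ$.

*The catalogue.* A *word* is a $\nu\times p$ array with entries in $[p]$. Let $X_i(a,b)$ count the agreements of words $a$ and $b$ in row $i$. For independent uniform words, $\mathbb P(X_i\ge q)\le1/q!$. By a union bound, there are $N$ words with $X_i(a,b)<q$ for all $i$ and all $a\ne b$.

Encode row $i$ of $a$ by $z_i(a)=(\mathbf 1\{a_{ij}=l\})_{j,l}\in\{0,1\}^{p^2}$. The features of $a$ are the concatenation $z(a)=(z_1(a),\dots,z_\nu(a))$, the tensor $Z(a)=\bigotimes_iz_i(a)$, and the copy coordinate. They occupy at most $d$ dimensions, and $\langle Z(a),Z(b)\rangle=\prod_iX_i(a,b)$.

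*The parameter.* For a residue $\varrho$ modulo $Q$, let $\mathcal M_\varrho$ be the law of a sum of $r+1$ independent uniform variables on $\{0,\dots,Q-1\}$, conditioned to be congruent to $\varrho$. Any $r$ summands remain independent and uniform. The first $r$ moments of $\mathcal M_\varrho$ therefore do not depend on $\varrho$.

Draw a word $b$ uniformly from the catalogue. Given $b$, draw each $u_{ijl}\in[0,U]$ independently from $\mathcal M_\varrho$ with $\varrho=q^{i-1}\mathbf 1\{b_{ij}=l\}$. Define the linear score
$$x(a)=\langle u,z(a)\rangle+\frac{\langle Z(b),Z(a)\rangle}{3Q}.$$
It lies in $[0,p^\nu/(2Q)]$, and a known rescaling puts it in $[0,1]$.

*The link.* For an integer $n\ge0$, let $\Psi(n)\in[0,Q)$ be the product of the $\nu$ base-$q$ digits of $n\bmod Q$. Put $G(n)=n+\Psi(n)/(3Q)$ and interpolate linearly. The slopes of $G$ lie in $[2/3,4/3]$, so the link
$$g(x)=\tfrac12+\epsilon\,G^{-1}(x),\qquad\epsilon=\frac1{4\nu pU\sqrt T},$$
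has slope ratio at most $2$. Its values on the score range lie in $[0,1]$ because $T\ge d$.

We have $\langle u,z(a)\rangle\equiv\sum_iq^{i-1}X_i(a,b)\pmod Q$. For $a\ne b$ the digits of this residue are the numbers $X_i(a,b)$. Hence $x(a)=G(\langle u,z(a)\rangle)$, and
$$g(x(a))=\tfrac12+\epsilon\langle u,z(a)\rangle\qquad(a\ne b).\tag{8}$$
The tensor term has disappeared.

On the other hand, $G^{-1}(x(b))\ge p^\nu/(3Q)-1/3$, while $\langle u,z(a)\rangle\le\nu pU\le p^\nu/(12Q)$. The click probability of $b$ thus exceeds every other by at least $\epsilon p^\nu/(6Q)$.

*The clicks.* For each round $t$ and coordinate $e=(i,j,l)$, independently draw a sign $\xi_{te}$ with mean $u_e/(2U\sqrt T)$. In each round also draw one uniform pair $(i,j)$. A displayed copy of $a\ne b$ is clicked exactly when $\xi_{t,(i,j,a_{ij})}=1$. This has the mean (8). Copies of $b$ are clicked independently with their required probability.

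*The signs reveal almost nothing.* Given $u_e$, the likelihood of $(\xi_{te})_{t\le T}$ relative to fair signs is
$$\prod_{t=1}^T\Big(1+\frac{u_e\xi_{te}}{2U\sqrt T}\Big)=\sum_{j=0}^T\Big(\frac{u_e}{2U\sqrt T}\Big)^js_j,$$
where $s_j$ is the $j$th elementary symmetric polynomial of the signs. Under fair signs, $\mathbb E|s_j|\le\binom Tj^{1/2}\le T^{j/2}$.

Replacing the law of $u_e$ by $\mathcal M_0$ leaves the averaged terms with $j\le r$ unchanged. It therefore changes the law of these signs by at most $\sum_{j>r}2^{-j}\le1/(10d)$ in total variation. Summing over coordinates, the law of all signs given $b$ is within $1/10$ of a reference law that does not depend on $b$.

Simulate the learner using the sign rule for all words, including $b$. This agrees with the true interaction until $b$ is first displayed. Under the reference law the simulation is independent of $b$ and displays at most $KT$ words, so it displays $b$ with probability at most $1/10$.

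The true learner therefore never displays $b$ with probability at least $4/5$. For some $(b,u)$,
$$R_T\ge\frac45KT\cdot\frac{\epsilon p^\nu}{6Q}=\frac{Kp^{\nu-1}\sqrt T}{30\nu UQ}.$$
Since $p^{\nu-1}=\Omega_\nu(d^{1/2-1/(2\nu)})$ and $UQ=O_\nu(\log^{2\nu+1}(2KT))$, this proves (a). ∎
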